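\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rt}{\mathcal{R}_T}
\newcommand{\ths}{\theta^\star}
\newcommand{\thh}{\hat{\theta}}
\newcommand{\Gh}{\hat{\Gamma}}
\newcommand{\smax}{\sigma_{\max}^2}
\newcommand{\sumd}{\sigma_{[d]}^2}
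\newcommand{\eps}{\varepsilon}

\title{Linear Bandits with Parameter Noise on Generic Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear bandits with parameter noise and $K$ actions in $\R^d$, Ezer, Peled-Cohen and Mansour proved a regret bound of $\tO(\sqrt{dT\smax\log K})$. We show that on almost every symmetric action set, with $K$ between a polynomial and an exponential in $d$, the minimax regret is instead $\tTheta(\sqrt{T\,\tr(\Sigma)\log K})$, where $\Sigma$ is the unknown noise covariance. For bounded rewards this is $\tO(\sqrt{dT})$, so the factor $\sqrt{\log K}$ disappears, even when $K=e^{\Omega(d)}$. The rate $\tO(\sqrt{dT})$ is attainable on these sets against an adversary as well. Thus the advantage of the Euclidean ball, usually attributed to its curvature, is shared by typical polytopes. For an arbitrary symmetric finite set, randomly shortening each action by a fraction of at most $\rho$ replaces $\smax\log K$ by $\smax+\bar\sigma^2\log(K)/\rho$, where $\bar\sigma^2$ is an average variance. We prove that this dependence on $\rho$ is optimal.
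\end{abstract}

\section{Introduction}

In recommendation and advertising, a linear bandit often chooses from a catalogue whose size $K$ is far larger than the dimension $d$. The standard guarantee for horizon $T$ is a regret of order $\sqrt{dT\log K}$. When $K$ is exponential in $d$, the logarithm costs a full factor of $\sqrt d$.

This guarantee is known in three models. With \emph{additive noise}, action $a_t$ earns $a_t^\top\ths+\eta_t$. In the \emph{adversarial} model it earns $a_t^\top\theta_t$ for an arbitrary bounded sequence $\theta_t$. With \emph{parameter noise}, the vectors $\theta_t$ are i.i.d.\ with mean $\ths$ and covariance $\Sigma$. On the Euclidean ball the models differ: the first has regret $d\sqrt T$ and the other two have regret $\sqrt{dT}$ \citep[Chapter 29]{LS20}.

\citet{EPM26} made the parameter noise bounds variance dependent. Their algorithm VASE has regret $\tO(\sqrt{dT\smax\log K})$ on any finite set, where $\smax$ is the largest variance of an action. Their algorithm VALEE has regret $\tO(\sqrt{dT\,\tr(\Sigma)})$ on the ball. As they observe, the first bound loses a factor of $\sqrt d$ to the second on a discretization of the ball. Their analysis of VALEE uses curvature, which a finite set does not have. Their lower bound for VASE comes from the $\ell_p$ balls with $p>2$ and addresses the case $\log K\approx d$. This leaves open whether the loss is caused by finiteness or by some special feature of the hard instances.

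In this work we show that it is caused by a special feature: a direction in which exponentially many actions are nearly tied. Generic finite sets have no such direction.

To see why ties matter, take $K$ random unit vectors. In every direction, the best of them earns at least about $\sqrt{\log K}$ times as much as a typical one. Since rewards are bounded, typical actions then have variance $O(1/\log K)$. Exploring with these quiet actions compensates for a union bound over $K$ actions, but it is expensive, because typical actions are far from optimal. The learner can afford it only until the candidates are within a relative gap of $1/\log K$ from the best. We show that only polynomially many actions are that close, simultaneously for all $\ths$. Any finite-action algorithm can finish from there.

\subsection*{Our Contributions}

Let $\G$ be a symmetric set of $K$ Gaussian vectors of length about one, where $\mathrm{poly}(d)\le K\le e^d$. Our results, summarized in Table~\ref{tab}, hold with high probability over a single draw of the action set. The reward distribution or the adversary may depend on this draw.
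\begin{enumerate}[nosep,leftmargin=*,label=(\roman*)]
\item With parameter noise and unknown covariance, the regret on $\G$ is $\tO(d\log K+\sqrt{T\,\tr(\Sigma)\log K})$, and the leading term is optimal (Corollary~\ref{cor:random}, Theorem~\ref{thm:lb1}). Here $\tr(\Sigma)\log K\le 4d$ always holds.
\item In the adversarial model, the regret on $\G$ is $\tO(d\log K+\sqrt{dT})$ (Corollary~\ref{cor:adv}). The leading term is again optimal. It improves the bound of \citet{BCK12} by a factor of up to $\sqrt d$, ignoring logarithms.
\item On \emph{every} symmetric finite set, after a random perturbation of relative size $\rho$, the factor $\log K$ multiplies only an average variance (Corollary~\ref{cor:smooth}).
\item We construct a set $\F\supset\G$ on which the bound of VASE is tight for every $K$ in our range. Its perturbations show that the dependence on $\rho$ in (iii) is tight (Theorem~\ref{thm:lb2}).
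\end{enumerate}

\begin{table}[t]
\centering
\caption{Leading terms of the regret. The last two rows are for $1/\log K\le\rho\le1/4$.}
\label{tab}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l|l}
\toprule
\textbf{Action Set}&\textbf{Model}&\textbf{Regret}&\textbf{Source}\\ \hline
Finite&Parameter noise&$\tO(\sqrt{dT\smax\log K})$&\citet{EPM26}\\
Finite&Adversarial&$O(\sqrt{dT\log K})$&\citet{BCK12}\\ \hline
Random, $\G$&Parameter noise&$\tTheta(\sqrt{T\,\tr(\Sigma)\log K})$&Cor.~\ref{cor:random}, Thm.~\ref{thm:lb1}\\
Random, $\G$&Adversarial&$\tTheta(\sqrt{dT})$&Cor.~\ref{cor:adv}, Thm.~\ref{thm:lb1}\\
Symmetric, perturbed&Parameter noise&$\tO(\sqrt{dT(\smax+\bar\sigma^2\log(K)/\rho)})$&Cor.~\ref{cor:smooth}\\
$\F$, perturbed&Parameter noise&$\tTheta(\sqrt{T\,\tr(\Sigma)\log(K)/\rho})$&Thm.~\ref{thm:lb2}, Cor.~\ref{cor:match}\\
$\F$, perturbed&Adversarial&$\tTheta(\sqrt{dT/\rho})$&Thm.~\ref{thm:lb2}, Cor.~\ref{cor:match}\\
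\bottomrule
\end{tabular}
\end{table}

\subsection{Previous Work}

\textbf{Stochastic linear bandits with parameter noise.} The closest work is \citet{EPM26}. Our first algorithm borrows two of their ideas: doubling the exploration until the size of $\ths$ is detected, and sampling the points of an optimal design in proportion to their variances.

\textbf{Stochastic linear bandits with additive noise.} Gaussian widths can replace the union bound over actions \citep{KJKJ20}. \citet{MXJ26} also reduce to a short list of candidates, and use a Gaussian prior to bound non-adaptive methods from below. Such refinements remove $\log K$ on sets that are easy under additive noise. The set $\G$ is not one of them (Remark~\ref{rem:add}).

\textbf{Adversarial linear bandits.} Regret $\tO(\sqrt{dT})$ is known on the Euclidean ball \citep{BCK12,Mayo26}, on $\ell_p$ balls with $p\le2$ \citep{BCL18}, and on smooth strongly convex sets \citep{KRDP21}. \citet{Shamir15} showed that one flat face can raise the regret to $d\sqrt T$. Our set $\F$ is a finite version of his construction. Our second algorithm pays for exploration with the logarithmic potential that \citet{BCK12} use on the ball. It sets its temperature by an implicit equation, in the spirit of \citet{CFH09}. We know of no earlier proof that the factor $\sqrt{\log K}$ can be removed on random action sets, either adversarially or with parameter noise.

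\textbf{Random and perturbed action sets.} The inradius of a Gaussian polytope is classical \citep{Gluskin89}. For one fixed direction, the scarcity of ties is the freezing phenomenon of the random energy model \citep{Derrida81}. We need it in all directions at once. Exponential perturbations are used to separate leaders by \citet{KV05}. In smoothed contextual bandits \citep{KMRWW18}, fresh perturbations in every timestep supply exploration. Here the action set is drawn once and never changes.

\section{Preliminaries}

\textbf{Learning model.} The action set $\A\subset\R^d\setminus\{0\}$ is finite, spans $\R^d$, and is symmetric, meaning $\A=-\A$. Let $h(\theta)=\max_{a\in\A}a^\top\theta$. In timestep $t\le T$ the learner plays $a_t\in\A$ and sees only $X_t=a_t^\top\theta_t$, where $h(\theta_t)\le1$. With parameter noise, $\theta_t$ is drawn independently from a distribution $\nu$ with mean $\ths$ and covariance $\Sigma$, both unknown. The regret is $\rt=\sum_t\Delta_{a_t}$, where $\Delta_a=h(\ths)-a^\top\ths$. In the adversarial model, $\theta_t$ may depend on the past, and we bound the pseudo-regret $\max_{a}\E\sum_t(a-a_t)^\top\theta_t$.

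\textbf{Notations.} We write $\sigma^2(a)=a^\top\Sigma a$. The largest of these variances is $\smax$, and the sum of the $d$ largest is $\sumd\le d\smax$. Unless stated otherwise $K=|\A|$, and $k=\log K$. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\tO$ hides powers of $\log(dTk/(\delta\rho))$, and \emph{never} powers of $\log K$. We assume $T\ge3$.

\textbf{G-optimal design.} For a distribution $\pi$ on a set $\Sh\subseteq\A$, let $V(\pi)=\sum_a\pi(a)aa^\top$ and
\[
g(\pi)=\max_{b\in\Sh}b^\top V(\pi)^{-1}b,\qquad \Gamma(\pi)=g(\pi)\sum_a\pi(a)\sigma^2(a).
\]
The inverse is taken on the span of $\Sh$. We call $\pi$ \emph{lean} if $g(\pi)\le200d$ and $\pi$ has at most $200d$ atoms. Every $\Sh$ has a design with at most $36d$ atoms, $g(\pi)\le2d$, and $\Gamma(\pi)\le4\sumd$ for all $\Sigma$ (Lemma~\ref{lem:design}). We call it the \emph{sparse optimal design}.

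\textbf{Random and perturbed sets.} Fix a large absolute constant $C_0$. For $d\ge C_0$ and even $K$ with $d^{C_0}\le K\le e^d$, the \emph{random set} is
\[
\G=\{\pm b_1,\dots,\pm b_{K/2}\},\qquad b_i\sim\mathcal N(0,I/d)\text{ independently}.
\]
We call $\G$ \emph{typical} if it has the properties listed in Lemma~\ref{lem:typical}. This happens with probability $1-O(1/K)$.

For an arbitrary $\A=\{\pm b_1,\dots,\pm b_{K/2}\}$ and $0<\rho\le1/4$, the \emph{$\rho$-perturbation} of $\A$ multiplies the pair $\pm b_i$ by
\[
\exp\big(\min\{U_i/\alpha-\rho,\,0\}\big)\in[1-\rho,1],\qquad\alpha=2\log(K)/\rho,
\]
where the $U_i$ are independent standard exponential variables. Regret on a perturbed set is measured against its own best action.

\textbf{Sparse ties.} Our upper bounds use the following deterministic property.

\begin{definition}
Let $N\ge1$ and $\beta\ge\max\{1,\log|\A|\}$. The set $\A$ has \emph{$(N,\beta)$-sparse ties} if for all $\theta\ne0$ and $\eps\ge0$,
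\[
\big|\{a\in\A: a^\top\theta\ge(1-\eps)h(\theta)\}\big|\le Ne^{\beta\eps}.
\]
\end{definition}

In particular, the $r$-th best action $a_{(r)}$ for $\theta$ satisfies
\begin{equation}\label{eq:rank}
h(\theta)-a_{(r)}^\top\theta\ \ge\ \frac{h(\theta)}{\beta}\log\frac rN.
\end{equation}
A typical $\G$ has $(e^5d^2,3k)$-sparse ties. With probability $1-1/K$, the $\rho$-perturbation of any set has sparse ties with $\beta=4k/\rho$ and $N=O(d\log(k/\rho)+k)$. Both facts are proved in Appendix~\ref{app:geo}.

\section{Algorithms and Proof Sketches}

We give one algorithm for parameter noise and one for the adversarial model. Their full analyses are in Appendices~\ref{app:vast} and~\ref{app:stew}.

\subsection{VAST}

VAST (Algorithm~\ref{alg:vast}) explores with a fixed design $\pi_0$, keeps a shortlist of polynomially many actions, and runs successive elimination on the shortlist. Both stages use Algorithm~\ref{alg:est}. Its constant $C_1$ is fixed in Lemma~\ref{lem:est}.

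\begin{algorithm}[ht]
\caption{Estimate$(\pi,n)$}\label{alg:est}
\begin{algorithmic}[1]
\STATE Play each atom $a$ of $\pi$ for $m_a=\lceil n\pi(a)\rceil$ pairs of timesteps. Let $Z_a$ be the average of $\frac12(X-X')^2$ over the pairs of rewards $(X,X')$.
\STATE Set $u_a=\max\{Z_a/2-2L/m_a,0\}$, \ $v_a=4u_a+16L/m_a$, \ $\bar v=\sum_a\pi(a)v_a$.
\STATE Play each atom $a$ another $n_a=\lceil n\pi(a)(1+v_a/\bar v)\rceil$ times. Let $\bar X_a$ be the average of these rewards.
\STATE Return $\thh=V(\pi)^{-1}\sum_a\pi(a)\bar X_a\,a$, \ $\Gh=g(\pi)\sum_a\pi(a)u_a$, \ and $w(x)=C_1\big((\Gh x/n)^{1/2}+dx/n\big)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{VAST - \textbf{V}ariance \textbf{A}ware \textbf{S}hor\textbf{t}listing}\label{alg:vast}
\begin{algorithmic}[1]
\REQUIRE Lean design $\pi_0$ on $\A$, parameters $N,\beta$, confidence $\delta$.
\STATE $L\gets\log(404\,dNT/\delta)$, \ $\beta\gets\max\{\beta,L\}$.
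\STATE \underline{\textbf{Explore:}} For $n=d,2d,4d,\dots$ run Estimate$(\pi_0,n)$ and set $B=(T\beta\Gh)^{1/2}+d\beta$. Stop once $n\,h(\thh)\ge27C_1B$.
\STATE \underline{\textbf{Shortlist:}} Let $\Sh$ consist of the $\min\{K,\lceil e^{2L}\rceil\}$ actions with the largest $a^\top\thh$.
\STATE \underline{\textbf{Eliminate:}} For $n=d,2d,4d,\dots$ run Estimate$(\pi,n)$ with the sparse optimal design $\pi$ of $\Sh$. Then remove from $\Sh$ every $a$ with $\max_{b\in\Sh}(b-a)^\top\thh>2w(4L)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:vast}
Assume that $\A$ has $(N,\beta)$-sparse ties, and let $L=\log(404\,dNT/\delta)$. With probability $1-\delta$, the regret of VAST is
\[
O\Big(\sqrt{T(\beta+L)\Gamma(\pi_0)}+\sqrt{TL\,\sumd}+d\beta+dL^2\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:random}
On a typical $\G$, for every $\nu$, with probability $1-\delta$ the regret of VAST is
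\[
\tO\big(d\log K+\sqrt{T\,\tr(\Sigma)\log K}\big).
\]
Moreover, $\tr(\Sigma)\log K\le4d$.
\end{corollary}

\begin{remark}
On a typical $\G$, Lemma~\ref{lem:typical} gives $d\smax\ge\tr(\Sigma)/4$, so this bound is never worse than that of VASE, up to logarithms. For every rank-one $\Sigma$ it gives $d\smax\ge\tr(\Sigma)\log(K)/4$, so the gain is at least of order $\sqrt{\log K}$. When $\log K\approx d$ we recover the rate of VALEE on the ball.
\end{remark}

\begin{corollary}\label{cor:smooth}
Let $\A$ be any symmetric finite action set. Let $\pi$ be any lean design on $\A$ with $g(\pi)\le100d$, and put $\bar\sigma^2=\sum_a\pi(a)\sigma^2(a)$. With probability $1-1/K$, the $\rho$-perturbation of $\A$ has the following property. For every $\nu$, with probability $1-\delta$ the regret of VAST is
\[
\tO\Big(d\log(K)/\rho+\sqrt{dT\big(\smax+\bar\sigma^2\log(K)/\rho\big)}\Big).
\]
\end{corollary}

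For example, take any symmetric discretization of the unit ball that contains the standard basis and has $\log K=\tO(d)$. With $\pi$ uniform on the basis, the leading term is $\tO(\sqrt{dT\,\tr(\Sigma)/\rho})$.

\subsubsection{Analysis and proof sketch}

Write $h^\star=h(\ths)$ and $\Gamma=\Gamma(\pi_0)$. We give the action of true rank $r$ a failure probability proportional to $r^{-2}$. After $n$ exploration steps, its estimation error is then about $\sqrt{\Gamma\log(r)/n}$. By~\eqref{eq:rank} its gap grows linearly in $\log r$, and so it eventually exceeds the error. An action of large rank can therefore overtake the best action only if its gap is $O(\beta\Gamma/(nh^\star))$. Exploration costs $O(nh^\star)$, and the stopping rule balances these two losses.

\begin{lemma}\label{lem:short}
On the good event of Definition~\ref{def:good}, exploration incurs regret $O(\sqrt{T\beta\Gamma}+d\beta)$, and the shortlist contains an action of gap $O(\sqrt{\beta\Gamma/T})$. Here $\beta$ is the value set in the first line of VAST.
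\end{lemma}

The elimination stage pays only for the logarithm of the length of the shortlist.

\subsection{STEW}

Against an adversary no action can be discarded for good, so STEW (Algorithm~\ref{alg:stew}) keeps exponential weights on all of them. Let $S$ be the sum of the estimated reward vectors so far, and let
\[
\Psi(\tau,S)=\tau\log\sum_{a\in\A}\exp(a^\top S/\tau).
\]
The algorithm takes a symmetric design $\pi$ with $g(\pi)\le200d$, and a number $\kappa$ such that
\begin{equation}\label{eq:kappa}
\sum_a\pi(a)\,\big(b^\top V(\pi)^{-1}a\big)^2(a^\top\theta)^2\le\kappa\qquad\text{for all }b\in\A\text{ and all }\theta\text{ with }h(\theta)\le1.
\end{equation}
Its parameters are
\[
\ell=2\log(2N),\quad D=\sqrt{\frac{T(d\ell+\beta\kappa)}{\log T}}+10^5d(\beta+\ell),\quad\tau_0=\frac D{2\ell},\quad\gamma_0=\frac{1600d}{\tau_0}\le\frac12 .
\]
The \emph{level} $\Phi=\Phi(S)$ and the temperature $\tau=\tau(\Phi)$ are determined together by
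\begin{equation}\label{eq:level}
\Phi=2D+\Psi(\tau(\Phi),S),\qquad\tau(\Phi)=\min\{\Phi/(20\beta),\,\tau_0\}.
\end{equation}
A timestep is \emph{cold} if $\tau<\tau_0$, and \emph{warm} otherwise.

\begin{algorithm}[ht]
\caption{STEW - \textbf{S}elf \textbf{T}empered \textbf{E}xponential \textbf{W}eights}\label{alg:stew}
\begin{algorithmic}[1]
\STATE $S\gets0$.
\FOR{$t=1,\dots,T$}
\STATE Solve~\eqref{eq:level}. Let $p(a)\propto\exp(a^\top S/\tau)$, and let $H$ be the entropy of $p$.
\STATE Set $\omega=H/(20\beta)$ if the timestep is cold, and $\omega=0$ if it is warm.
\STATE Set $\lambda=(1-D/\Phi)/(1-\omega)$ and $\gamma=1-(1-\gamma_0)\lambda$.
\STATE Draw $J\sim\mathrm{Bernoulli}(\gamma)$. Play $a_t\sim\pi$ if $J=1$, and $a_t\sim p$ otherwise.
\STATE If cold, set $\thh=(J/\gamma)V(\pi)^{-1}a_tX_t$. If warm, set $\thh=\big((1-\gamma)V(p)+\gamma V(\pi)\big)^{-1}a_tX_t$.
\STATE $S\gets S+\thh$.
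\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stew}
Assume that $\A$ has $(N,\beta)$-sparse ties. Against every adversary, the pseudo-regret of STEW is
\[
O\Big(\sqrt{T(d\ell+\beta\kappa)\log T}+d(\beta+\ell)\log T\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:adv}
On a typical $\G$, the pseudo-regret of STEW is $O(\sqrt{dT\log d\,\log T}+d\log K\log T)$.
\end{corollary}

\subsubsection{Analysis and proof sketch}

The usual analysis pays $\tau\log K$ for the initial entropy. STEW starts at a temperature of order $D/\beta$, which reduces this payment to $O(D)$. A low temperature is unstable, but in cold timesteps STEW learns only from the quiet actions of $\pi$. It can afford them with probability about $D/\Phi$, so the stability term is $\kappa/(\gamma\tau)=O(\beta\kappa/D)$.

As $\Phi$ grows, exploration becomes rarer and the temperature must rise. Raising it costs the \emph{current} entropy $H$. Sparse ties guarantee that $H$ has dropped from $\log K$ to $\ell$ by the time this matters.

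\begin{lemma}\label{lem:freeze}
In every timestep, $\omega\le D/(2\Phi)$. Consequently $1/2\le\lambda\le1-D/(2\Phi)$.
\end{lemma}

The proof then compares the learner's reward with the growth of $\Phi-D\log\Phi$.

\section{Lower Bounds}\label{sec:lb}

Throughout this section $\G$ is typical, and $0<s\le c_1d/(\log K\log T)$ for a small absolute constant $c_1$. The proofs are in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb1}
For every algorithm on $\G$ and every $T\ge d^2$, there is a distribution $\nu$ with $\tr(\Sigma)\le s$ such that $\E[\rt]=\Omega(\sqrt{Ts\log K})$.
\end{theorem}

For the largest allowed $s$ this is $\Omega(\sqrt{dT/\log T})$. Hence the leading terms of Corollaries~\ref{cor:random} and~\ref{cor:adv} are both optimal up to logarithms.

\begin{remark}\label{rem:add}
For comparison, the same proof gives $\Omega(\sqrt{dT\log K})$ on $\G$ under standard Gaussian additive noise. So the gap between the models that is known on the ball also occurs on typical finite sets.
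\end{remark}

Next we add two flat faces to $\G$. Let $P$ be the orthogonal projection onto $e_1^\perp$, let $z=4\sqrt{k/d}$, and define
\[
\F=\G\cup\{\pm(ze_1+Pb):b\in\G\}.
\]
This set has $3K$ actions, each of length at most $5$.

\begin{theorem}\label{thm:lb2}
Let $0\le\rho\le1/4$, and multiply each pair $\pm a$ in $\F$ by an arbitrary factor in $[1-\rho,1]$. For every algorithm on the resulting set and every $T\ge d^4$, there is a distribution $\nu$ with $\tr(\Sigma)\le s$ and $\smax\le9s\log(K)/d$ such that
\[
\E[\rt]=\Omega\Big(\sqrt{Ts\log K\cdot\min\{1/\rho,\ \log K\}}\Big).
\]
\end{theorem}

For $\rho=0$ this is $\Omega(\sqrt{dT\smax\log K})$, which matches VASE. All the quiet actions of $\G$ are still available in $\F$, so the assumption on ties cannot be dropped from our upper bounds. For $\rho\ge1/\log K$ the theorem is matched by our algorithms.

\begin{corollary}\label{cor:match}
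With probability $1-1/K$ over the $\rho$-perturbation of $\F$, the bound of Theorem~\ref{thm:vast} is $\tO(\sqrt{T\,\tr(\Sigma)\log(K)/\rho})$ and the bound of Theorem~\ref{thm:stew} is $\tO(\sqrt{dT/\rho})$, each up to an additive $\tO(d\log(K)/\rho)$.
\end{corollary}

Both lower bounds use a Gaussian prior on $\ths$, scaled so that the posterior mean stays short. This alone is not enough, because an adaptive learner might steer a short posterior mean toward a single action. We show that only polynomially many actions ever become prominent, and that none of them is likely to be close to optimal. For Theorem~\ref{thm:lb2} we add a drift and noise along $e_1$, following \citet{Shamir15}. Actions on the flat face are then noisy, and all other actions are costly.

\section{Discussion}

On random symmetric action sets, the factor $\sqrt{\log K}$ is unnecessary both with parameter noise and against an adversary. It is necessary on $\F$, where exponentially many actions lie in one face. Perturbing $\F$ moves the minimax regret through the whole range between $\sqrt{dT\log K}$ and $\sqrt{dT}$.

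Our bounds match only up to factors logarithmic in $d$ and $T$, so the gain is meaningful when $K$ is superpolynomial. The adversarial bound concerns pseudo-regret, and both algorithms enumerate the actions. It would be interesting to find explicit sets with $e^{\Omega(d)}$ well-separated actions and sparse ties on which these rates are attainable in polynomial time.

\appendix

\section{Properties of the Action Sets}\label{app:geo}

\begin{lemma}\label{lem:design}
Every nonempty $\Sh\subseteq\A$ has a design with at most $36d$ atoms, $g(\pi)\le2d$, and $\Gamma(\pi)\le4\sumd$ for every $\Sigma$.
\end{lemma}

\begin{proof}
Let $r$ be the dimension of the span of $\Sh$. By the Kiefer--Wolfowitz theorem \citep[Theorem 21.1]{LS20}, some design $\pi^\star$ has $g(\pi^\star)=r$. Put $V^\star=V(\pi^\star)$. The $\pi^\star$-average of $a^\top(V^\star)^{-1}a$ is $r$, so this quantity equals $r$ at every atom. As $\pi^\star(a)aa^\top\preceq V^\star$, we get $\pi^\star(a)\le1/r$. Hence $r\,\tr(\Sigma V^\star)=\sum_ar\pi^\star(a)\sigma^2(a)\le\sumd$.

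By \citet{BSS12}, there are nonnegative weights $y_a$ on at most $36r$ atoms with $V^\star\preceq\sum_ay_aaa^\top\preceq(7/5)^2V^\star$. Multiplying by $(V^\star)^{-1}$ and taking traces gives $1\le\sum_ay_a\le2$. The normalized weights $\pi$ satisfy $V^\star/2\preceq V(\pi)\preceq2V^\star$. Thus $g(\pi)\le2r$ and $\Gamma(\pi)\le4r\,\tr(\Sigma V^\star)$.
\end{proof}

Both results on ties come from the following counting lemma.

\begin{lemma}\label{lem:count}
Let $Y_i$ be finitely many independent variables, and let $m(y)=\sum_i\pr(Y_i\ge y)$. Assume $m(y_0)=M\ge1$ and $m(y_0-j)\le Me^j$ for all integers $j\ge0$. Then with probability $1-2e^{-M}$,
\[
\max_iY_i\ge y_0\qquad\text{and}\qquad|\{i:Y_i\ge y_0-x\}|\le Me^{x+3}\quad\text{for all }x\ge0.
\]
\end{lemma}

\begin{proof}
The first claim fails with probability $\prod_i(1-\pr(Y_i\ge y_0))\le e^{-M}$. A sum of independent indicators with mean at most $\mu$ is at least $e^2\mu$ with probability at most $\exp(-e^2\mu)$, by the Chernoff bound. So the count at $y_0-j$ is at most $Me^{j+2}$ for all $j$, except with probability $\sum_j\exp(-Me^{j+2})\le e^{-M}$. Now take $j=\lceil x\rceil$.
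\end{proof}

Let $\pi_1$ be uniform on $\{b_i:i\le36d\}$, and let $\pi_2$ be uniform on $\{\pm b_i:i\le36d^2\}$. Write $h_\G(\theta)=\max_i|b_i^\top\theta|$.

\begin{lemma}\label{lem:typical}
With probability $1-O(1/K)$, the random set $\G$ satisfies the following.
\begin{enumerate}[nosep,label=(G\arabic*)]
\item $\|b_i\|_2\le3$ and $|e_1^\top b_i|\le2\sqrt{k/d}$ for all $i$.
\item $\sum_{i\in\mathcal I}b_ib_i^\top\preceq16kI$ for every set $\mathcal I$ of at most $d$ indices.
\item $\frac1{4d}I\preceq V(\pi_j)\preceq\frac9{4d}I$ for $j=1,2$, and $\sum_a\pi_2(a)(a^\top u)^4\le67\|u\|_2^4/d^2$ for all $u$.
\item $h_\G(\theta)\ge\frac12\sqrt{k/d}\,\|\theta\|_2$ for all $\theta$, and $\G$ has $(e^5d^2,3k)$-sparse ties.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard facts about an $m\times d$ matrix $G$ of independent standard Gaussians, where $m\ge d$. Its singular values lie within $\sqrt d+x$ of $\sqrt m$ with probability $1-2e^{-x^2/2}$ \citep[Theorem II.13]{DS01}. Also $\max_{\|u\|_2=1}\|Gu\|_4\le\sqrt d+(3m)^{1/4}+x$ with probability $1-e^{-x^2/2}$, by the Chevet--Gordon inequality \citep{Gordon85} and Gaussian concentration.

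For each $i$, the two bounds in (G1) fail with probability at most $e^{-2d}$ and $2e^{-2k}$. For (G2), apply the first fact with $m=d$ and $x=2\sqrt{dk}$, and take a union bound over at most $K^d$ sets. For (G3), apply the facts with $x=2\sqrt d$ and $m=36d$ or $m=36d^2$.

For (G4), fix a unit vector $u$ and put $Y_i(u)=2\sqrt{kd}\,|b_i^\top u|$. Let $Q$ be the standard Gaussian tail function, so that $m(y)=KQ(y/(2\sqrt k))$ for $y\ge0$. Choose $y_0$ with $m(y_0)=d^2$. Since $KQ(\sqrt{2k})\le1$ and $KQ(\sqrt k)\ge\sqrt K/(6\sqrt k)\ge d^2$, we have $2k\le y_0\le3k$. The hazard rate satisfies $-Q'(x)/Q(x)\le x+1\le2\sqrt k$ on $[0,\sqrt{2k}]$. Hence $m(y_0-j)\le d^2e^j$, and Lemma~\ref{lem:count} applies with $M=d^2$.

Take a $1/(6d)$-net of the unit sphere with at most $(18d)^d$ points. The conclusion of Lemma~\ref{lem:count} holds at all of them with probability $1-e^{-d}$. Let $u$ be any unit vector, and let $u'$ be its nearest net point. By (G1) and $k\le d$, we have $|Y_i(u)-Y_i(u')|\le1$. So $\max_iY_i(u)\ge y_0-1\ge k$, which is the first part of (G4).

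Let $\eps<1$. At most one of $\pm b_i$ has value at least $(1-\eps)h_\G(u)$, and if one does, then
\[
Y_i(u')\ge(1-\eps)(y_0-1)-1\ge y_0-3k\eps-2 .
\]
There are at most $d^2e^{3k\eps+5}$ such indices. For $\eps\ge1$ the required bound exceeds $K$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $M=d\log(48\alpha)+\log(4K)$. With probability $1-1/K$, the $\rho$-perturbation of any $\A$ has $(e^4M,2\alpha)$-sparse ties.
\end{lemma}

\begin{proof}
Let $h_0$ and $h$ be the norms defined by the original and perturbed sets, so $\frac34h_0\le h\le h_0$. Put $\eta=1/(16\alpha)$. Take an $\eta$-net of $\{h_0=1\}$ in the norm $h_0$, with at most $(48\alpha)^d$ points.

For a net point $\theta'$, let $Y_i=\alpha\log|b_i^\top\theta'|+U_i$, using only the indices with $b_i^\top\theta'\ne0$. If there are at most $M$ such indices, the count needed below is trivial. Otherwise, by continuity, some $y_0$ has $m(y_0)=M$. Since $\pr(Y_i\ge y-j)\le e^j\pr(Y_i\ge y)$, Lemma~\ref{lem:count} applies. Its conclusion holds at all these net points with probability $1-1/(2K)$. With probability $1-1/(2K)$ we also have $U_i\le\alpha\rho$ for all $i$. Then the perturbed pair $\pm a_i$ satisfies $\alpha\log|a_i^\top\theta'|=Y_i-\alpha\rho$.

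Now let $h_0(\theta)=1$, let $\theta'$ be the nearest net point, and let $\eps\le1/2$. If $a\in\{\pm a_i\}$ has $a^\top\theta\ge(1-\eps)h(\theta)$, then
\[
a^\top\theta'\ge(1-\eps)h(\theta')-2\eta\ge(1-\eps-3\eta)h(\theta')\ge e^{-2\eps-6\eta}h(\theta').
\]
Hence $Y_i\ge\max_jY_j-2\alpha\eps-1\ge y_0-2\alpha\eps-1$. There are at most $Me^{2\alpha\eps+4}$ such actions. For $\eps>1/2$ we have $e^{2\alpha\eps}\ge K$.
\end{proof}

\section{Regret Bound Proof for VAST}\label{app:vast}

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $R$ and with total variance $v$, has absolute value at most $\sqrt{2vx}+2Rx/3$ with probability $1-2e^{-x}$.

\begin{lemma}\label{lem:est}
Let $\pi$ be a lean design on $\Sh$ and let $n\ge d$. Algorithm~\ref{alg:est} uses between $n$ and $604n$ timesteps. For a suitable absolute constant $C_1$, its first step has the following outcome with probability $1-400de^{-L}$. We have $\Gh\le\Gamma(\pi)$, and for every $b\in\Sh$ and $x\ge L$,
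\[
\pr\big(|b^\top(\thh-\ths)|>w(x)\ \big|\ \text{first step}\big)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
The number of timesteps is $\sum_a(2m_a+n_a)$, which lies between $4n$ and $4n+600d$.

The variable $\frac12(X-X')^2$ lies in $[0,2]$, has mean $\sigma^2(a)$, and has variance at most $2\sigma^2(a)$. By Bernstein's inequality, with probability $1-400de^{-L}$ all atoms satisfy
\[
|Z_a-\sigma^2(a)|\le2\sqrt{\sigma^2(a)L/m_a}+\frac{4L}{3m_a}\le\frac{\sigma^2(a)}2+\frac{4L}{m_a}.
\]
This gives $u_a\le\sigma^2(a)\le v_a$, and in particular $\Gh\le\Gamma(\pi)$.

Condition on such a first step, and write $V=V(\pi)$ and $g=g(\pi)$. Then $b^\top(\thh-\ths)$ is a sum of independent centered variables, one for each timestep of the third step. Each is bounded by $2\pi(a)|b^\top V^{-1}a|/n_a\le400d/n$. Their total variance is
\[
\sum_a\frac{\pi(a)^2(b^\top V^{-1}a)^2\sigma^2(a)}{n_a}\le\frac{\bar v}n\,b^\top V^{-1}b\le\frac{g\bar v}n\le\frac{4\Gh}n+\frac{16(200d)^2L}{n^2}.
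\]
Bernstein's inequality and $\sqrt{Lx}\le x$ finish the proof.
\end{proof}

From now on $\beta\ge L$, as set by the algorithm. Increasing $\beta$ preserves sparse ties. We may assume $h^\star=h(\ths)>0$, since otherwise the regret is zero. Order the actions as $a_{(1)},a_{(2)},\dots$ by increasing gap.

\begin{definition}\label{def:good}
The \emph{good event} is that every completed call of Algorithm~\ref{alg:est} has $\Gh\le\Gamma(\pi)$, and in addition:
\begin{itemize}[nosep]
\item during exploration, $|a_{(r)}^\top(\thh-\ths)|\le w(L+2\log r)$ for all $r$;
\item during elimination, $|a^\top(\thh-\ths)|\le w(4L)$ for all $a\in\Sh$.
\end{itemize}
\end{definition}

By Lemma~\ref{lem:est}, $\sum_rr^{-2}\le2$ and $|\Sh|\le2e^{2L}$, each call fails with probability at most $404de^{-L}$. There are at most $T$ calls, so the good event has probability at least $1-\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:short}]
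In a completed exploration call, all estimation errors are at most $w(3\beta)$. Since $n\le T$,
\[
n\,|h(\thh)-h^\star|\le n\,w(3\beta)\le3C_1B.
\]
So $nh^\star\ge24C_1B$ if exploration stops, and $nh^\star\le30C_1B\le30C_1(\sqrt{T\beta\Gamma}+d\beta)$ if it continues.

Every gap is at most $2h^\star\le2$, so a call with parameter $n$ costs $O(nh^\star)$. The first call costs $O(d)$. Every later call, even one cut off by the horizon, doubles the parameter of a call after which exploration continued. Summing the geometric series proves the first claim.

For the second claim, assume that $a_{(1)}$ is not on the shortlist. Then the shortlist has at least $e^{2L}$ members, and one of them has rank $r\ge e^{2L}$. Let $\Delta$ be its gap and let $x=\log r$. Since $x\ge2L\ge2\log N$, inequality~\eqref{eq:rank} gives $x\le2\beta\Delta/h^\star$. The estimated value of this action is at least that of $a_{(1)}$. Therefore
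\[
\Delta\le2w(3x)\le6C_1\sqrt{\frac{2\Gh\beta\Delta}{nh^\star}}+\frac{12C_1d\beta\Delta}{nh^\star}.
\]
As $nh^\star\ge24C_1d\beta$, the last term is at most $\Delta/2$. Using also $nh^\star\ge24C_1(T\beta\Gh)^{1/2}$, we get
\[
\Delta\le\frac{288C_1^2\,\Gh\beta}{nh^\star}\le12C_1\sqrt{\frac{\beta\Gamma}T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vast}]
Assume the good event, and let $a^\circ$ be the best action on the shortlist. By Lemma~\ref{lem:short}, the exploration regret plus $T\Delta_{a^\circ}$ is $O(\sqrt{T\beta\Gamma}+d\beta)$. It remains to bound the regret of elimination relative to $a^\circ$.

All errors in a completed call are at most $w(4L)$. So $a^\circ$ survives, and every survivor is within $4w(4L)$ of it. By Lemma~\ref{lem:design}, $\Gh\le4\sumd$. Hence the call that follows a call with parameter $n$ costs
\[
O\big(n\,w(4L)\big)=O\Big(\sqrt{nL\,\sumd}+dL\Big).
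\]
The first call costs $O(d)$. Summing over the $O(L)$ doubling values of $n\le T$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Take $\pi_0=\pi_1$. By (G1) and (G3), $g(\pi_1)\le36d$ and $\Gamma(\pi_1)\le81\tr(\Sigma)$. By (G2), $\sumd\le32k\,\tr(\Sigma)$. Apply Theorem~\ref{thm:vast} with the parameters in (G4). Finally, $h(\theta)\le1$ and (G4) give $\|\theta\|_2^2\le4d/k$, so $\tr(\Sigma)\le\E\|\theta_t\|_2^2\le4d/k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Let $\pi_0$ give each perturbed action the weight that $\pi$ gave the original one. Then $\frac9{16}V(\pi)\preceq V(\pi_0)\preceq V(\pi)$. So $\pi_0$ is lean and $\Gamma(\pi_0)\le200d\bar\sigma^2$. Apply Theorem~\ref{thm:vast} with Lemma~\ref{lem:perturb} and $\sumd\le d\smax$.
\end{proof}

\section{Regret Bound Proof for STEW}\label{app:stew}

The function $\Psi$ is jointly convex, being the perspective of log-sum-exp. It satisfies $0\le h(S)\le\Psi(\tau,S)\le h(S)+\tau\beta$. Differentiation gives
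\begin{equation}\label{eq:der}
\partial_\tau\Psi=H\in[0,\beta],\qquad\partial^2_\tau\Psi=\frac{\mathrm{Var}_{a\sim p}(\log p(a))}\tau\le\frac{4\beta^2}\tau .
\end{equation}
For the last bound, $\log^2$ is concave on $[e,\infty)$, so $\E_{a\sim p}\log^2(e/p(a))\le\log^2(eK)\le4\beta^2$.

By~\eqref{eq:der}, the map $\Phi\mapsto2D+\Psi(\tau(\Phi),S)$ is a $\frac1{20}$-contraction of $[2D,\infty)$. So~\eqref{eq:level} has a unique solution. It satisfies $\Phi(S)\ge2D+h(S)$ and $\Phi(0)\le3D$.

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
For the first claim we may assume that the timestep is cold, so that $\omega\Phi=\tau H$.

Suppose $h(S)\ge4\beta\tau$. By convexity in $\tau$ and by~\eqref{eq:rank},
\[
H\le\frac{\Psi(2\tau,S)-h(S)}\tau=2\log\sum_ae^{-(h(S)-a^\top S)/(2\tau)}\le2\log\sum_{r\ge1}\min\Big\{1,\frac{N^2}{r^2}\Big\}\le\ell.
\]
Thus $\omega\Phi\le\tau_0\ell=D/2$.

Suppose instead $h(S)<4\beta\tau$. Then $\Phi\le2D+5\beta\tau=2D+\Phi/4$, so $\Phi\le3D$. As $\omega\le1/20$, again $\omega\Phi\le D/2$.

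Finally, $y=D/\Phi$ is at most $1/2$, and $1-y\le\lambda\le(1-y)/(1-y/2)\le1-y/2$.
\end{proof}

In particular $\max\{\gamma_0,D/(2\Phi)\}\le\gamma\le3/4$. Fix a timestep, and let $\E_t$ denote expectation given the past and $\theta_t$. Write
\[
\bar a=\sum_ap(a)a,\qquad W=\sum_ap(a)(a^\top\thh)^2 .
\]

\begin{lemma}\label{lem:var}
We have $\E_t\thh=\theta_t$, \ $h(\thh)\le\tau/8$, and $\E_t[W]/\tau\le40(d\ell+\beta\kappa)/D$.
\end{lemma}

\begin{proof}
Both estimators are unbiased by construction, and both satisfy $h(\thh)\le g(\pi)/\gamma\le200d/\gamma$.

In a cold timestep, $h(\thh)\le400d\Phi/D=8000d\beta\tau/D\le\tau/8$. By~\eqref{eq:kappa}, $\E_tW\le\kappa/\gamma\le2\kappa\Phi/D=40\beta\kappa\tau/D$.

In a warm timestep, $h(\thh)\le200d/\gamma_0=\tau/8$. Let $V_t=(1-\gamma)V(p)+\gamma V(\pi)$. Since $|X_t|\le1$, we have $\E_tW\le\tr(V(p)V_t^{-1})\le4d=8d\ell\tau/D$.
\end{proof}

\begin{lemma}\label{lem:step}
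Let $F(\Phi)=\Phi-D\log\Phi$. Then $F(\Phi(S+\thh))-F(\Phi(S))\le\lambda\,\bar a^\top\thh+4W/\tau$.
\end{lemma}

\begin{proof}
Let $\phi=\Phi(S+\thh)-\Phi(S)$ and
\[
u=\Psi(\tau,S+\thh)-\Psi(\tau,S)=\tau\log\sum_ap(a)e^{a^\top\thh/\tau}.
\]
By Lemma~\ref{lem:var}, $|u|\le\tau/8$ and $\sqrt W\le\tau/8$. Jensen's inequality and $e^x\le1+x+x^2$ for $|x|\le1$ give $\bar a^\top\thh\le u\le\bar a^\top\thh+W/\tau$. Hence $|u|\le2\sqrt W$. The contraction property gives $|\phi|\le|u|+|\phi|/20$, and so
\[
|\phi|\le\tau/4,\qquad\phi^2\le16W .
\]

Let $\tau'=1/(20\beta)$ in a cold timestep and $\tau'=0$ in a warm one, so that $\omega=\tau'H$. Since $\tau(\cdot)$ is concave, $\tau(\Phi+\phi)\le\tau+\tau'\phi$. Since $\Psi$ is nondecreasing in $\tau$ and jointly convex,
\begin{align*}
\phi&\le\Psi(\tau+\tau'\phi,S+\thh)-\Psi(\tau,S)\\
&\le\tfrac12\big[\Psi(\tau,S+2\thh)-\Psi(\tau,S)\big]+\tfrac12\big[\Psi(\tau+2\tau'\phi,S)-\Psi(\tau,S)\big].
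\end{align*}
The first term is at most $\bar a^\top\thh+2W/\tau$, by the argument used for $u$. In the second, the temperature stays above $\tau/2$. By Taylor's theorem and~\eqref{eq:der}, this term is at most $\omega\phi+8\beta^2(\tau'\phi)^2/\tau\le\omega\phi+W/\tau$. We conclude that
\[
(1-\omega)\phi\le\bar a^\top\thh+3W/\tau .
\]

Now $F'(\Phi)=1-D/\Phi=\lambda(1-\omega)$. On $[\Phi/2,\infty)$ we have $F''\le4D/\Phi^2\le1/(10\tau)$, because $\Phi\ge2D$ and $\Phi\ge20\tau$. Thus $F(\Phi+\phi)-F(\Phi)\le\lambda(1-\omega)\phi+W/\tau$. The lemma follows as $0\le\lambda\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stew}]
The design $\pi$ has mean zero, so $\E_tX_t=(1-\gamma_0)\lambda\,\bar a^\top\theta_t\ge\lambda\,\bar a^\top\theta_t-\gamma_0$. Here $\gamma_0=3200d\ell/D$. Let $S_T$ be the final value of $S$. Summing Lemma~\ref{lem:step} and using Lemma~\ref{lem:var},
\[
\E F(\Phi(S_T))-F(\Phi(0))\le\E\sum_tX_t+\frac{CT(d\ell+\beta\kappa)}D .
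\]
Let $G^\star=\max_a\E\sum_ta^\top\theta_t\in[0,T]$. By unbiasedness, $\E\Phi(S_T)\ge2D+G^\star$. The function $F$ is convex and increasing on $[D,\infty)$. So the left side is at least
\[
F(2D+G^\star)-F(3D)\ge G^\star-D-D\log(1+T).
\]
The pseudo-regret is therefore $O(D\log T+T(d\ell+\beta\kappa)/D)$. Substituting $D$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adv}]
Take $\pi=\pi_2$, which has $g(\pi_2)\le36d$. By Cauchy--Schwarz and (G3), the left side of~\eqref{eq:kappa} is at most $67d^{-2}\|V(\pi_2)^{-1}b\|_2^2\|\theta\|_2^2\le C\|\theta\|_2^2$. By (G4) we may take $\kappa=Cd/k$, $\beta=3k$ and $\ell=O(\log d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:match}]
Lemma~\ref{lem:perturb} gives $\beta=O(k/\rho)$. The perturbed set has actions of length at most $5$, and it contains a copy of $\G$ rescaled by factors in $[3/4,1]$. Use $\pi_1$ and $\pi_2$ on this copy. Both have $g\le25\cdot\frac{16}9\cdot4d\le200d$. The computations above give $\Gamma(\pi_1)=O(\tr(\Sigma))$ and $\kappa=O(d/k)$.

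An action $a$ on a flat face satisfies $aa^\top\preceq2z^2e_1e_1^\top+2Pb_ib_i^\top P$ for its index $i$. Each index belongs to six actions of $\F$. By (G2) and $dz^2=16k$, any $d$ actions satisfy $\sum aa^\top\preceq CkI$. So $\sumd=O(k\,\tr(\Sigma))$. Substitute these values in Theorems~\ref{thm:vast} and~\ref{thm:stew}.
\end{proof}

\section{Lower Bounds}\label{app:lb}

Let $\xi\sim\mathcal N(0,P)$. By (G4), (G1) and Gaussian tail bounds, for large $d$ we have
\begin{equation}\label{eq:prior}
\E h_\G(\xi)\ge0.4\sqrt k,\qquad\pr\big(h_\G(\xi)<0.4\sqrt k\big)\le0.01,\qquad\pr\big(h_\G(\xi)>12\sqrt k\big)\le K^{-7},
\end{equation}
and $\E h_\G(\xi)^2\le Ck$.

An \emph{experiment} chooses vectors $x_1,\dots,x_T$ adaptively, possibly at random. After choosing $x_t$ it observes $x_t^\top\xi$ plus independent standard Gaussian noise. We call $\|x_t\|_2^2$ the \emph{energy} of step $t$. Let $m_t$ be the posterior mean of $\xi$ after step $t$, and put $c_0=160^{-2}$.

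\begin{lemma}\label{lem:bayes}
Assume that every step has energy at most $1/d$, and that the total energy is at most $c_0d$. Then $\E h_\G(m_t)\le0.1\sqrt k$ for all $t\le T$.
\end{lemma}

\begin{proof}
Since $h_\G(m_t)$ is a submartingale, it suffices to treat $t=T$. The posterior is Gaussian with covariance $\Lambda_t\preceq I$. Given the past, $m_t-m_{t-1}=y_t\chi_t$, where $\chi_t$ is a standard Gaussian and $y_t=\Lambda_{t-1}x_t/(1+x_t^\top\Lambda_{t-1}x_t)^{1/2}$. As $\|y_t\|_2\le\|x_t\|_2$, Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\max_t\|m_t\|_2\le2\sqrt{c_0d}.
\end{equation}

Divide time into blocks, ending a block as soon as its energy reaches $1/d$. Each block has energy at most $2/d$. After adding empty blocks, there are exactly $d^2$ of them. Let $m^{(j)}$ be the posterior mean at the end of block $j$, with $m^{(0)}=0$.

Within a block, let $Z$ be the increment of the posterior mean so far. Let $E$ be $2/d$ minus the sum of the $\|y_t\|_2^2$ so far, so that $E\ge0$. For fixed vectors $Z,y$ and a standard Gaussian $\chi$,
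\[
\E\|Z+y\chi\|_2^4\le\|Z\|_2^4+6\|Z\|_2^2\|y\|_2^2+3\|y\|_2^4 .
\]
It follows that $\|Z\|_2^4+6E\|Z\|_2^2+3E^2$ is a supermartingale. Hence $\E\|m^{(j)}-m^{(j-1)}\|_2^4\le12/d^2$, and summing over the blocks gives
\begin{equation}\label{eq:blocks}
\E\max_j\|m^{(j)}-m^{(j-1)}\|_2\le12^{1/4}\le2 .
\end{equation}

For $j\ge1$, let $\mathcal I_j$ consist of the $d$ indices with the largest $|b_i^\top m^{(j)}|$. By (G2), every index outside $\mathcal I_j$ has $|b_i^\top m^{(j)}|\le4\sqrt{k/d}\,\|m^{(j)}\|_2$. Choose $i^\star\in\mathcal I_{d^2}$ with $|b_{i^\star}^\top m_T|=h_\G(m_T)$, and consider the first $j$ with $i^\star\in\mathcal I_j$. The preceding bound holds for $i^\star$ at block $j-1$, trivially so if $j=1$. Therefore
\[
|b_{i^\star}^\top\xi|\le4\sqrt{k/d}\,\max_t\|m_t\|_2+3\max_j\|m^{(j)}-m^{(j-1)}\|_2+\max_j\max_{i\in\mathcal I_j}|b_i^\top(\xi-m^{(j)})| .
\]
The last maximum is over $d^3$ variables. Each is a centered Gaussian of variance at most $9$, conditionally on the history at the end of its block. So this maximum has expectation at most $3\sqrt{2\log(2d^3)}$. The index $i^\star$ is determined by the final history, so Jensen's inequality, \eqref{eq:doob} and~\eqref{eq:blocks} give
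\[
\E h_\G(m_T)\le\E|b_{i^\star}^\top\xi|\le0.05\sqrt k+6+3\sqrt{2\log(2d^3)} .
\]
This is at most $0.1\sqrt k$ because $k\ge C_0\log d$.
\end{proof}

Both theorems use \emph{Gaussian instances} of the form
\[
\ths=(\mu/z)e_1+\eta\xi,\qquad\theta_t=\ths+\zeta_t,\qquad\zeta_t\sim\mathcal N(0,\Sigma_0).
\]
Put $\eps=\eta\sqrt k$. The \emph{Bayes regret} is the expectation of $\rt$, including over $\xi$. These instances have unbounded rewards, so we extend the algorithm arbitrarily to rewards outside $[-1,1]$. The next lemma returns to the bounded model.

\begin{lemma}\label{lem:trunc}
Let the action set be $\G$ or a rescaling of $\F$ as in Theorem~\ref{thm:lb2}, and let $T\ge d^2$. Assume $0\le\mu\le k\eps$, \ $\mu+12\eps\le1/2$, and $\Sigma_0\preceq se_1e_1^\top+(s/d)I$. If the Bayes regret is at least $0.01T\eps$, then some $\nu$ supported on $\{h\le1\}$ has $\Sigma\preceq\Sigma_0$ and $\E[\rt]\ge0.005T\eps$.
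\end{lemma}

\begin{proof}
For these action sets, $h(\theta)\le z|e_1^\top\theta|+h_\G(P\theta)$. The variance of $ze_1^\top\zeta_t$ is at most $32c_1/\log T$. The variance of each $b_i^\top P\zeta_t$ is at most $9c_1/(k\log T)$. For small $c_1$, a union bound gives $\pr(h(\zeta_t)>1/2)\le T^{-3}$.

Replace $\zeta_t$ by zero whenever $h(\zeta_t)>1/2$. By symmetry the noise remains centered, and its covariance is at most $\Sigma_0$. If $h_\G(\xi)\le12\sqrt k$, then $h(\ths)\le1/2$ and the modified distribution is supported on $\{h\le1\}$.

The event that $h_\G(\xi)>12\sqrt k$ or that some $\zeta_t$ is replaced has probability at most $K^{-7}+T^{-2}$. Also $0\le\rt\le2T(\mu+\eta h_\G(\xi))$, and this bound has $L^2$ norm at most $CkT\eps$. By Cauchy--Schwarz, the event contributes at most $CkT\eps(K^{-3}+T^{-1})\le0.005T\eps$ to the Bayes regret. Outside the event, the original and modified runs coincide. Averaging over $\xi$ gives the required $\nu$.
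\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb1} and Remark~\ref{rem:add}]
Take $\mu=0$, $\Sigma_0=(s/d)I$ and $\eta=\sqrt{c_0s/T}$. Dividing each reward by the standard deviation of its noise turns the algorithm into an experiment. Every step has energy $\eta^2d/s=c_0d/T\le1/d$. Since $\E[a_t^\top\xi]=\E[a_t^\top m_{t-1}]$, Lemma~\ref{lem:bayes} and~\eqref{eq:prior} show that the Bayes regret is at least
\[
\eta\sum_t\big(\E h_\G(\xi)-\E h_\G(m_{t-1})\big)\ge0.3T\eps=0.3\sqrt{c_0Tsk}.
\]
As $\eps\le\sqrt{c_0d/T}$, Lemma~\ref{lem:trunc} applies and proves the theorem.

With additive noise, take $x_t=\eta a_t$ and $\eta^2=c_0d/(9T)$. The Bayes regret is again at least $0.3T\eps$, which is now $\Omega(\sqrt{dTk})$. Discarding the event $h_\G(\xi)>12\sqrt k$ as above leaves only means with $h(\ths)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Let $R=\min\{1/\rho,k\}/20$. Call the rescaled actions of $\G$ \emph{inner}, and the others \emph{flat}. For every $m\in e_1^\perp$ and every action $a$ we have $a^\top m\le h_\G(m)$. Moreover,
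\begin{equation}\label{eq:opt}
h(\ths)\ge(1-\rho)\big(\mu+\eta h_\G(\xi)\big).
\end{equation}

If $R<24$, use the instance from the previous proof. Its Bayes regret is at least $(0.75\cdot0.4-0.1)T\eps$, and $\smax\le25s/d$. Lemma~\ref{lem:trunc} gives $\Omega(\sqrt{Tsk})$, which is the claim in this case.

Now let $R\ge24$, and take
\[
\Sigma_0=\frac s2e_1e_1^\top+\frac s{2d}I,\qquad\eta^2=\frac{c_0sR}{4T},\qquad\mu=R\eps .
\]
Then $\tr(\Sigma_0)=s$, and every action has variance at most $sz^2/2+25s/(2d)\le9sk/d$. Since $T\ge d^4$, we have $\mu\le\sqrt{c_0dk^3/T}\le\sqrt{c_0}$ and $12\eps\le\mu$. So the conditions of Lemma~\ref{lem:trunc} on the parameters hold. Also $T\eps=\frac12\sqrt{c_0TskR}$ has the claimed order. It remains to show that the Bayes regret is at least $0.01T\eps$. Suppose that it is smaller.

By (G1), an inner action earns at most $\mu/2+\eta h_\G(\xi)$ in expectation. If $h_\G(\xi)\le12\sqrt k$, then by~\eqref{eq:opt} its gap is at least $\mu/4-3\eps\ge\mu/8$. Let $\mathcal E_t$ be the event that at most $T/R$ of $a_1,\dots,a_t$ are inner. Playing more inner actions than this costs at least $T\eps/8$. By Markov's inequality,
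\[
\pr(\mathcal E_t)\ge1-0.08-K^{-7}\ge0.9 .
\]

Define an experiment that follows the algorithm while $\mathcal E_t$ holds, and uses $x_t=0$ afterwards. After subtracting the known drift and normalizing, action $a$ corresponds to $x=\eta Pa/\sqrt{a^\top\Sigma_0a}$. Its energy is at most $2\eta^2d/s\le1/d$. If $a$ is flat, its energy is at most $18\eta^2/(sz^2)\le2\eta^2d/(sk)$. Since $R\le k$, the total energy is at most
\[
\frac TR\cdot\frac{2\eta^2d}s+T\cdot\frac{2\eta^2d}{sk}\le c_0d .
\]
So Lemma~\ref{lem:bayes} applies to this experiment.

The vector $\mathbf 1_{\mathcal E_t}a_t$ is determined before observation $t$ of the experiment. Therefore
\[
\E[\mathbf 1_{\mathcal E_t}a_t^\top\ths]\le\mu\,\pr(\mathcal E_t)+\eta\,\E h_\G(m_{t-1})\le\mu\,\pr(\mathcal E_t)+0.1\eps .
\]
Gaps are nonnegative and $\rho\mu\le0.05\eps$. Using~\eqref{eq:opt} and~\eqref{eq:prior},
\[
\E\Delta_{a_t}\ge\E[\mathbf 1_{\mathcal E_t}\Delta_{a_t}]\ge\tfrac34\eta\,\E[\mathbf 1_{\mathcal E_t}h_\G(\xi)]-\rho\mu-0.1\eps\ge(0.75\cdot0.4\cdot0.89-0.15)\eps\ge0.1\eps .
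\]
Summing over $t$ contradicts our supposition, which completes the proof.
\end{proof}

\end{document}
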